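# Truthful Cost Sharing for KL-Regularized LLM Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

When several groups fine-tune one language model, they need payments that elicit their reward models truthfully and add up to the training cost. VCG-type payments do only the first, and the standard repair is to ignore a randomly chosen group. We determine the exact exponential rate of the welfare loss needed to do both under KL regularization, assuming quasi-linear groups and a model that can express any distribution over responses. Let $n$ be the number of groups and $\tau$ the KL coefficient divided by the largest group size. As $n,\tau\to\infty$, the least worst-case loss in regularized welfare of a dominant-strategy truthful, exactly budget-balanced mechanism is $\exp(-(2+o(1))I(n,\tau))$, where

$$I(n,\tau)=\pi\tau\arctan\frac{n}{\pi\tau}+\frac n2\log\Big(1+\frac{\pi^2\tau^2}{n^2}\Big).$$

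For $n\gg\tau$ the loss is $e^{-(\pi^2+o(1))\tau}$, whereas ignoring a random group loses order $1/\tau$. The upper bound holds for every finite response space and is individually rational net of an equal cost share. It combines models in which groups have complex weights. The lower bound holds already for two responses. We also give a simpler, non-optimal mechanism with exponentially small loss that can be served from one exactly trained model, using three samples per response in expectation.

## 1 Introduction

Fine-tuning a large language model (LLM) is expensive, so organizations with related needs may train one model together and divide the bill. Each then has a reason to distort its reported preferences. Sun et al. [1] model this as the *RLHF Game*. They study training rules that maximize regularized social welfare, called SW-Max rules, and show that affine maximizer payments make these rules dominant-strategy incentive compatible (DSIC).

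These payments do not divide the bill. Their total is zero when all groups are indifferent and can be proportional to the number of groups otherwise. The payment equivalence theorem of [1] leaves little room for repair, since a group's payment can be changed only by a function of the others' reports. This is the conflict between efficiency, truthfulness and budget balance identified by Green and Laffont [2].

The usual remedy is a *sink*: a group whose report is ignored and which receives the others' payments [2, 3, 4]. Let $\tau$ be the KL coefficient divided by the largest group size. A random sink loses about $1/(8\tau)$, in units of that size, even when there are two responses, all groups agree, and the optimal model is uniform. We ask how much of this loss is necessary. *We show that under KL regularization the necessary loss is exponentially small in $\min\{n,\tau\}$, and we identify its exponent, including the leading constant.*

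Our contributions are as follows. Losses are measured in the regularized objective, and the model can express any distribution, as in [1].

1. *We prove a lower bound for all DSIC mechanisms (Theorem 4.2).* For every $n\ge2$ and all large $\tau$, budget balance forces a loss of $\Omega(\tau^{-9}e^{-2I(n,\tau)})$ on an instance with two responses.
2. *We match its exponent on every finite response space as $n,\tau\to\infty$ (Theorems 4.1 and 4.6).* The mechanism is exactly DSIC, exactly budget balanced, anonymous, and individually rational net of an equal cost share.
3. *We find the least budget imbalance of the unmodified SW-Max rule (Corollary 4.7).* It is $e^{-(1+o(1))I(n,\tau)}$ when $n,\tau\to\infty$ with $\log n=o(\tau)$.
4. *We give an elementary mechanism with a non-asymptotic guarantee (Theorem 4.5).* Its exponent is not optimal in general. When its order is at most $\tau/11$, it can be run from samples of the exact SW-Max model alone (Proposition 4.8).

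**Related Work.** Incentives in LLM aggregation are studied with payments in [1, 5, 6] and without payments in [7]. The KL-regularized SW-Max rule is the exponential mechanism, for which Huang and Kannan [8] gave truthful payments.

For public decisions, efficiency and budget balance are compatible for special valuations, such as quadratic ones [9], but generically they are not [2, 10]. Sink mechanisms and their randomized versions appear in [2, 3, 4, 11]. Nath and Sandholm [4] show that every deterministic, neutral, truthful and budget-balanced mechanism has a sink. For unrestricted randomized mechanisms, their lower bound covers two agents and two alternatives. Their benchmark is unregularized welfare, so their bounds and ours are not directly comparable.

Redistribution mechanisms return VCG revenue through rebates [12, 13]. For allocating a fixed number of identical objects, alternating rebates leave an exponentially small surplus [14, 15]. For one object, exact balance is possible with exponentially small inefficiency [16]. These results use the order statistics of one-dimensional private values. Guo [17] recently used complex analysis to obtain asymptotically optimal redistribution for the binary public project under a no-deficit constraint. Odahara [18] obtains exact balance by making the payment rule ambiguous to the agents. We require exact balance with expected-utility agents and types of arbitrary dimension.

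We borrow several tools. Alternating sums over a cube of profiles are a classical test of budget balance [10]. Our elementary mechanism is a higher-order jackknife [19], analyzed with the replica differentiation formula used for spin glasses [20]. Lemma C.1 is a truncated variant of the interpolation formulas behind Bernstein's inequality [21].

**Paper Organization.** Section 2 gives the preliminaries and Section 3 formulates the cost-sharing problem. Section 4 presents the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Models and Rewards.** We follow [1] and fix a prompt. A model is a distribution over a finite set $X$ of responses, and every distribution is available. The initial model $P_{\mathrm{init}}$ has full support.

Group $i\in[n]$ privately knows its size $w_i$ and a non-negative reward model $\mathrm{rm}_i$, normalized so that either its sum or its maximum is $1$. Our results hold under both normalizations. The largest admissible size $\bar w$ is public, and we measure value and money in units of $\bar w$. Group $i$ is then described by

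$$t_i=w_i\,\mathrm{rm}_i/\bar w\in[0,1]^X,$$

and it values a model $P$ at $\langle P,t_i\rangle=\sum_xP(x)t_i(x)$.

**SW-Max Training.** For a KL coefficient $\lambda>0$, put $\tau=\lambda/\bar w$. The objective and its maximizer are

$$\mathrm{ASW}(P;t)=\sum_i\langle P,t_i\rangle-\tau\,\mathrm{KL}(P\|P_{\mathrm{init}}),\qquad P^*(x)\propto P_{\mathrm{init}}(x)\,e^{\sum_it_i(x)/\tau}.$$

The shortfall of any model is $\mathrm{ASW}(P^*;t)-\mathrm{ASW}(P;t)=\tau\,\mathrm{KL}(P\|P^*)$. If $n$ groups of size $\bar w$ are trained on their average reward with KL coefficient $\beta$, then $\tau=\beta n$. So $\tau$ grows with the population when $\beta$ is fixed.

## 3 Formulation of the Cost-Sharing Problem

The provider has a public training cost $C\ge0$. It announces a mechanism $(\psi,p)$ that maps the reports $t$ to a model $\psi(t)$ and payments $p_i(t)$. A group's utility is its valuation minus its payment.

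**Definition 3.1.** A mechanism is *DSIC* if, for all $i$, $t$ and $t_i'$,

$$\langle\psi(t),t_i\rangle-p_i(t)\ \ge\ \langle\psi(t_i',t_{-i}),t_i\rangle-p_i(t_i',t_{-i}).$$

It is *budget balanced* (BB) if $\sum_ip_i(t)=C$ for all $t$.

DSIC covers joint misreports of the size and the reward model. A group can abstain by reporting a constant reward model, which we denote by $t_i^0$.

**Definition 3.2.** A mechanism is *individually rational net of the cost share* (net-IR) if, for all $i$ and $t$,

$$\langle\psi(t),t_i\rangle-p_i(t)\ \ge\ \langle\psi(t_i^0,t_{-i}),t_i\rangle-C/n.$$

Thus participating is at least as good as paying an equal share and using the model trained without one's preferences. For $C=0$, this implies individual rationality in the sense of [1]. For $C>0$ some allowance is needed, since the total valuation may be below $C$.

**Definition 3.3.** The *loss* and *imbalance* of a mechanism are

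$$\mathrm{Loss}=\sup_t\ \tau\,\mathrm{KL}\big(\psi(t)\|P^*(t)\big),\qquad \mathrm{Imb}=\sup_t\Big|\sum_ip_i(t)-C\Big|.$$

The *price of budget balance* is

$$L(n,\tau)=\sup_{X,\,P_{\mathrm{init}}}\ \inf_{(\psi,p)\text{ DSIC and BB}}\mathrm{Loss}.$$

Further randomization cannot lower $L$. Averaging a random model and random payments preserves DSIC and BB in expectation, and by convexity it does not increase the loss.

## 4 Budget Balance in the RLHF Game

The exponent in our results is

$$I(n,\tau)=\min_{0<\omega\le\pi/2}\{\pi\tau\omega-n\log\sin\omega\}.\tag{1}$$

The minimum is attained at $\omega_*=\arctan(n/(\pi\tau))$, which gives the closed form in the abstract. The function $I$ is continuous and homogeneous of degree one, and $I\le\pi^2\tau/2$. Moreover, $I\sim\pi^2\tau/2$ when $n/\tau\to\infty$, and $I\sim n\log(\tau/n)$ when $\tau/n\to\infty$.

**Theorem 4.1 (Main theorem).** *As $\min\{n,\tau\}\to\infty$,*

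$$L(n,\tau)=\exp\big(-(2+o(1))\,I(n,\tau)\big).$$

*The upper bound is attained by anonymous mechanisms that are DSIC, BB and net-IR. Uniformly over $X$, $P_{\mathrm{init}}$, $t$ and $x$, they satisfy*

$$\left|\frac{\psi(t)(x)}{P^*(t)(x)}-1\right|\le e^{-(1-o(1))I(n,\tau)}.$$

We first give the lower bound. We then develop a general way of combining sinks, optimize it, and discuss implementation.

### 4.1 Necessity of a Welfare Loss

**Theorem 4.2.** *There are absolute constants $c,\tau_0>0$ such that, for all $n\ge2$ and $\tau\ge\tau_0$, there is an instance with two responses on which every DSIC mechanism satisfies*

$$\mathrm{Loss}\ge c\,\tau^{-9}e^{-2I(n,\tau)}\qquad\text{or}\qquad\mathrm{Imb}\ge c\sqrt n\,\tau^{-3}e^{-I(n,\tau)}.$$

The proof takes an alternating sum of the total payment over $2^n$ extreme profiles. Every rebate cancels, which leaves a linear functional of the training rule. For the SW-Max rule this functional is a Fourier integral governed by (1). We then show that a truthful rule close to SW-Max cannot change it by much. Monotonicity is used here to avoid losing any factor of $n$, so the bound holds for arbitrarily large populations. No participation constraint is assumed.

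### 4.2 Combinations of Sinks

For a weight vector $s\in\mathbb C^n$, define

$$P_s(x)=\frac{P_{\mathrm{init}}(x)\,e^{\sum_js_jt_j(x)/\tau}}{\sum_yP_{\mathrm{init}}(y)\,e^{\sum_js_jt_j(y)/\tau}},\qquad\Phi_s(x,y)=P_s(x)P_s(y).$$

By Lemma B.1, these functions are holomorphic on the tube $\mathcal T=\{s:\|\operatorname{Im}s\|_1<\pi\tau\}$, whatever the size of $X$. We have $P_{\mathbf 1}=P^*$, and group $i$ is a sink when $s_i=0$. The charge associated with $P_s$ is

$$\mathrm{ch}_j(s;t)=\langle P_s(t),t_j\rangle-\int_0^1\langle P_s(ut_j,t_{-j}),t_j\rangle\,du.$$

At $s=\mathbf 1$ this is the affine maximizer payment of [1].

Budget balance is a linear condition, so it survives combinations of sinks with negative or complex coefficients. The difficulty is to keep probabilities non-negative and truth-telling optimal. The next definition gives sufficient conditions.

**Definition 4.3 (Sink scheme).** A *sink scheme with errors $(\varepsilon,\varepsilon')$*, where $\varepsilon\le1$, consists of finite complex measures $\nu_1,\dots,\nu_n$. Each $\nu_i$ has compact support in $\mathcal T\cap\{s_i=0\}$, and $\nu=\sum_i\nu_i$ satisfies $\operatorname{Re}\nu(\mathcal T)=1$. For all $X$, $P_{\mathrm{init}}$, $t\in([0,1]^X)^n$, $x,y\in X$ and $i,j\in[n]$, we require

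$$\operatorname{Re}\int s_j\Phi_s(x,y)\,d\nu_i\ge0,\tag{S1}$$

$$\Big|\operatorname{Re}\int P_s(x)\,d\nu-P^*(x)\Big|\le\varepsilon P^*(x),\tag{S2}$$

$$\Big|\operatorname{Re}\int s_j\Phi_s(x,y)\,d\nu-\Phi_{\mathbf 1}(x,y)\Big|\le\varepsilon'\Phi_{\mathbf 1}(x,y).\tag{S3}$$

A scheme defines a training rule, a transfer $T_{ji}$ from group $j$ to group $i$, and payments:

$$\psi=\operatorname{Re}\int P_s\,d\nu,\qquad T_{ji}=\operatorname{Re}\int\mathrm{ch}_j(s;t)\,d\nu_i,\qquad p_j=\frac Cn+\sum_iT_{ji}-\sum_iT_{ij}.\tag{2}$$

**Proposition 4.4.** *Given a sink scheme with errors $(\varepsilon,\varepsilon')$:*

1. *Mechanism (2) is DSIC, BB and net-IR, and its loss is at most $\tau\varepsilon^2$.*
2. *The SW-Max rule with payments $C/n+\mathrm{ch}_j(\mathbf 1;t)-\sum_iT_{ij}$ is DSIC and net-IR, and its imbalance is at most $n\varepsilon'/(8\tau)$.*

Our first scheme uses inclusion–exclusion. Let $K$ be a uniformly random $k$-subset of $[n]$, and let $\mathbf 1_A$ be the indicator vector of $A$. The *jackknife scheme of order $k$* is

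$$\nu_i=\mathbb E_K\sum_{A:\ i\in A\subseteq K}\frac{(-1)^{|A|-1}}{|A|}\,\delta_{\mathbf 1-\mathbf 1_A}.\tag{3}$$

For $k=1$ this is the random sink.

**Theorem 4.5.** *For every integer $1\le k\le\min\{n,\tau-2\}$, (3) is a sink scheme with $\varepsilon=k!/(\tau-1)^k$ and $\varepsilon'=k!/(\tau-1)^{k-1}$. Its mechanism is anonymous, DSIC, BB and net-IR, with*

$$\mathrm{Loss}\le\frac{\tau\,(k!)^2}{(\tau-1)^{2k}}.$$

For $n\ge\tau-2$, the choice $k=\lfloor\tau\rfloor-2$ gives loss $O(\tau^2e^{-2\tau})$. For example, with $\tau=30$ and $n\ge28$ the loss is below $10^{-21}$, while the random sink can lose about $4\cdot10^{-3}$.

### 4.3 Attaining the Optimal Exponent

For $n\gg\tau$, the jackknife bound has exponent $2\tau$ and the lower bound has exponent $\pi^2\tau$. We close the gap by using the whole tube.

**Theorem 4.6.** *As $\min\{n,\tau\}\to\infty$, there are sink schemes, symmetric under relabeling the groups, with $\varepsilon,\varepsilon'\le e^{-(1-o(1))I(n,\tau)}$.*

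The construction treats one group at a time. An interpolation formula at frequency $\omega$ writes the current term as a sink term plus a remainder of mass about $\sin\omega$. Part of the remainder gives the group a non-real weight, which uses up some of the tube's radius $\pi\tau$. We choose the next frequency from the radius and the number of groups that remain. The final remainder is then controlled by the optimization problem (1).

Theorems 4.2 and 4.6 give Theorem 4.1. They also show how well the rebates permitted by payment equivalence can balance the SW-Max rule itself. Let $B(n,\tau)$ be the supremum, over $X$ and $P_{\mathrm{init}}$, of the least imbalance of DSIC payments for $P^*$.

**Corollary 4.7.** *As $\min\{n,\tau\}\to\infty$,*

$$c\sqrt n\,\tau^{-3}e^{-I(n,\tau)}\ \le\ B(n,\tau)\ \le\ \frac n\tau\,e^{-(1-o(1))I(n,\tau)},$$

*and net-IR payments attain the upper bound. If also $\log n=o(\tau)$, then $B(n,\tau)=e^{-(1+o(1))I(n,\tau)}$.*

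### 4.4 Efficient Implementation

Sun et al. [1] note that computing their payments directly takes $n$ additional training runs. Formula (3) appears to need many more. However, all its models are bounded reweightings of $P^*$, and the signed combination can be sampled exactly.

**Proposition 4.8.** *Let $1\le k\le\min\{n,\tau/11\}$. Suppose the provider can sample from the exact SW-Max model $P^*$ and evaluate the reported rewards.*

1. *It can draw a response with exactly the law $\psi(t)$ of the order-$k$ jackknife mechanism, using in expectation three samples from $P^*$ and $O(k)$ real operations and reward evaluations.*
2. *It can compute random payments from samples of $P^*$ that sum to $C$ in every realization and satisfy DSIC and net-IR in expectation.*

For $k=\min\{n,\lfloor\tau/11\rfloor\}$, one exact training run therefore supports a truthful, balanced mechanism with loss $e^{-\Omega(\min\{n,\tau\})}$.

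## 5 Conclusion and Future Work

We determined the exponential rate of the welfare loss needed to share the cost of KL-regularized fine-tuning truthfully. At the level of this rate, two responses are as hard as an arbitrary response space, and anonymity and net-IR cost nothing.

Three questions remain. First, the rate for other $f$-divergences is not determined here. Our proof suggests that it depends on the complex singularities of the optimal model. Second, we have no efficient sampler for the optimal scheme. Third, allowing the provider to cancel training or exclude groups would bring stronger participation constraints within reach, and their price is unknown.

## Limitation

The results are theoretical and assume an unrestricted model class, KL regularization and a fixed public cost. The sharp exponent is asymptotic and requires both $n$ and $\tau$ to grow. We make no claim about unregularized welfare. Proposition 4.8 assumes exact training and does not optimize the variance of the payments.

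## A Omitted Proofs in Section 4.1

Write $I=I(n,\tau)$ and assume $\tau\ge1$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

Let $X=\{0,1\}$, let $z\in\{0,1\}$ have the parity of $n$, and set $P_{\mathrm{init}}(1)/P_{\mathrm{init}}(0)=e^{-z/\tau}$. Give every group size $\bar w$. Under either normalization, a type is determined by $d_i=t_i(1)-t_i(0)$, which ranges over $[-1,1]$. Let $q(d)$ be the probability that the mechanism assigns to response $1$. With $S=\sum_id_i$, the SW-Max probability is

$$q^*(d)=\frac12+\frac12\tanh\frac{S-z}{2\tau}=\frac12+\tau\int_0^\infty\frac{\sin(\omega(S-z))}{\sinh(\pi\tau\omega)}\,d\omega.\tag{4}$$

The second equality is the standard sine transform of $1/\sinh$.

Group $i$ has valuation $t_i(0)+d_iq$. By the one-parameter characterization of truthfulness [22], DSIC implies that $q$ is non-decreasing in each $d_i$ and that

$$p_i(d)=d_iq(d)-\int_0^{d_i}q(u,d_{-i})\,du+g_i(d_{-i})$$

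for some functions $g_i$.

Let $\sigma$ be uniform on $\{-1,1\}^n$, and put $\chi=\prod_j\sigma_j$ and $\chi_{-i}=\prod_{j\ne i}\sigma_j$. Define the linear functional

$$\mathcal F(f)=\mathbb E\big[\chi\,S(\sigma)f(\sigma)\big]-\sum_i\mathbb E\Big[\chi_{-i}\,\frac12\int_{-1}^1f(u,\sigma_{-i})\,du\Big].$$

A function that ignores one coordinate is orthogonal to $\chi$. Hence $\mathcal F(q)=\mathbb E[\chi(\sum_ip_i(\sigma)-C)]$, and

$$|\mathcal F(q)|\le\mathrm{Imb}.\tag{5}$$

Since $n\ge2$, $\mathcal F$ vanishes on constants.

**Lemma A.1.** *There is an absolute $\tau_0$ such that $|\mathcal F(q^*)|\ge c_1\sqrt n\,\tau^{-3}e^{-I}$ for $\tau\ge\tau_0$.*

*Proof.* By independence of the signs,

$$\mathcal F(e^{\mathrm i\omega S})=n(\mathrm i\sin\omega)^{n-1}\Big(\cos\omega-\frac{\sin\omega}\omega\Big).$$

Multiply by $e^{-\mathrm i\omega z}$, take imaginary parts and use (4). With the odd integer $m=n-1+z$, we obtain $|\mathcal F(q^*)|=n\tau|J|$, where

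$$J=\int_0^\infty\sin^m\omega\,\Big(\frac{\sin\omega}\omega-\cos\omega\Big)\frac{d\omega}{\sinh(\pi\tau\omega)}.$$

On $(0,\pi)$ the integrand is non-negative, since $\sin\omega-\omega\cos\omega=\int_0^\omega u\sin u\,du$. Put $h=1/(\tau\sqrt n)$. For $\omega\in[\omega_*,\omega_*+h]\subset(0,\pi)$,

$$\sin^m\omega\ge(\sin\omega_*\cos h)^n\ge\tfrac12\sin^n\omega_*,\qquad\frac{\sin\omega}\omega-\cos\omega\ge\frac{2\omega_*^3}{3\pi^2},\qquad\frac1{\sinh(\pi\tau\omega)}\ge2e^{-\pi}e^{-\pi\tau\omega_*}.$$

Also $\omega_*\ge\arctan(1/(\pi\tau))\ge1/(4\tau)$. So the integral over $(0,\pi)$ is at least $c_2\tau^{-4}n^{-1/2}e^{-I}$.

On $(\pi,\infty)$, integrate the term $\sin^m\omega\cos\omega$ by parts. The boundary terms vanish, and this part of $J$ has absolute value at most

$$c_3\tau\int_\pi^\infty\sin^{m+1}\omega\;e^{-\pi\tau\omega}\,d\omega\le c_4\tau\,n^{-1/2}e^{-\pi^2\tau}.$$

Here we summed over periods, using that $m+1\ge n$ is even and $\int_0^\pi\sin^{m+1}\omega\,d\omega\le\sqrt{2\pi/n}$. Since $I\le\pi^2\tau/2$, this is at most half of the previous bound once $\tau$ exceeds an absolute constant. ∎

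**Lemma A.2.** *Let $q:[-1,1]^n\to[0,1]$ be non-decreasing in each coordinate, with $|q-q^*|\le\alpha$ for some $\alpha\in(0,1]$. Then*

$$|\mathcal F(q-q^*)|\le15\sqrt n\,\tau\alpha\log(e/\alpha).$$

*Proof.* The first term of $\mathcal F(q-q^*)$ is at most $\alpha\,\mathbb E|S|\le\alpha\sqrt n$ in absolute value.

Fix $i$. For $0\le l\le n-1$, let $a_l$ be the average of $\frac12\int_{-1}^1q(u,\sigma_{-i})\,du$ over all $\sigma_{-i}$ with exactly $l$ positive entries. Define $a_l^*$ likewise from $q^*$. Both sequences are non-decreasing, as one sees by flipping a uniformly chosen negative entry. Put $b_l=a_l-a_l^*$, so $|b_l|\le\alpha$. By Pascal's rule, the $i$th summand of $\mathcal F(q-q^*)$ equals, up to sign,

$$2^{-(n-1)}\sum_{l=0}^{n-1}(-1)^l\binom{n-1}lb_l=2^{-(n-1)}\sum_{l=0}^{n-2}(-1)^l\binom{n-2}l(b_l-b_{l+1}).$$

Its absolute value is at most $n^{-1/2}\sum_l|b_{l+1}-b_l|$.

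Let $W=2+\tau\log(1/\alpha)$. If $2l-n+1>W$, then $a_l^*\ge1-\alpha$ and $a_l\ge1-2\alpha$. By monotonicity, the steps with both ends in this range contribute at most $3\alpha$ in total. The same holds for the range $2l-n+1<-W$. At most $W+2$ steps remain, and each contributes at most $2\alpha$. Thus

$$\sum_l|b_{l+1}-b_l|\le\alpha\big(14+2\tau\log(1/\alpha)\big).$$

Summing over $i$ and adding the first term proves the lemma. ∎

**Proof of Theorem 4.2.** Suppose $\mathrm{Loss}<c\tau^{-9}e^{-2I}$ with $c<1$. Pinsker's inequality gives $|q-q^*|\le\alpha:=\sqrt c\,\tau^{-5}e^{-I}$. Since $I\le\pi^2\tau/2$, we have $\log(e/\alpha)\le\tau(11+\log(1/c))$. By Lemma A.2,

$$|\mathcal F(q-q^*)|\le15\sqrt c\,\big(11+\log(1/c)\big)\sqrt n\,\tau^{-3}e^{-I}.$$

Choose $c\le c_1/2$ so small that $15\sqrt c\,(11+\log(1/c))\le c_1/2$. Lemma A.1 and (5) then give $\mathrm{Imb}\ge c\sqrt n\,\tau^{-3}e^{-I}$. ∎

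## B Omitted Proofs in Section 4.2

**Lemma B.1.** *For $s\in\mathcal T$, the denominator of $P_s$ is non-zero, and*

$$|P_s(x)|\le\frac{\exp(\|\operatorname{Re}s-\mathbf 1\|_1/\tau)}{\cos(\|\operatorname{Im}s\|_1/(2\tau))}\,P^*(x).$$

*Proof.* Put $h(x)=\sum_j(s_j-1)(t_j(x)-\frac12)/\tau$. Up to a common non-zero factor, the numerator and denominator of $P_s(x)$ are $P^*(x)e^{h(x)}$ and $\mathbb E_{P^*}e^h$. We have

$$|\operatorname{Re}h|\le a:=\frac{\|\operatorname{Re}s-\mathbf 1\|_1}{2\tau},\qquad|\operatorname{Im}h|\le b:=\frac{\|\operatorname{Im}s\|_1}{2\tau}<\frac\pi2.$$

Therefore $|e^h|\le e^a$ and $\operatorname{Re}\mathbb E_{P^*}e^h\ge e^{-a}\cos b>0$. ∎

**Proof of Proposition 4.4.** The entries of $\psi(t)$ sum to $\operatorname{Re}\nu(\mathcal T)=1$ and are non-negative by (S2). Since KL divergence is at most $\chi^2$ divergence, (S2) also bounds the loss by $\tau\varepsilon^2$. The transfers cancel in $\sum_jp_j$, which gives BB.

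*The transfers.* The derivative of $\langle P_s,g'\rangle$ with respect to $t_j$ in direction $g$ is

$$\frac{s_j}{2\tau}\sum_{x,y}\Phi_s(x,y)\big(g(x)-g(y)\big)\big(g'(x)-g'(y)\big).\tag{6}$$

Integrating by parts in the definition of the charge gives

$$\mathrm{ch}_j(s;t)=\frac1{2\tau}\int_0^1u\sum_{x,y}s_j\Phi^u_s(x,y)\big(t_j(x)-t_j(y)\big)^2du,\tag{7}$$

where $\Phi^u_s$ is evaluated at the profile $(ut_j,t_{-j})$. So (S1) makes every transfer non-negative. Since $\nu_j$ is supported on $\{s_j=0\}$, the rebate $\sum_iT_{ij}$ does not depend on $t_j$.

*DSIC.* Fix $t_{-j}$ and view $\psi$ as a smooth function of $t_j\in[0,1]^X$. By (6) and (S1), its Jacobian is symmetric and positive semidefinite. Hence $\psi=\nabla U$ for a convex function $U$ with $U(0)=0$, namely $U(t_j)=\int_0^1\langle\psi(ut_j),t_j\rangle\,du$. By definition of the charge, $\sum_iT_{ji}=\langle\psi(t_j),t_j\rangle-U(t_j)$. A group of type $t_j$ that reports $t_j'$ thus receives

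$$U(t_j')+\langle\nabla U(t_j'),t_j-t_j'\rangle+\sum_iT_{ij}-C/n.$$

By convexity, this is maximized at $t_j'=t_j$.

*Net-IR.* The rebate is non-negative, and $U(t_j)\ge\langle\psi(0,t_{-j}),t_j\rangle$ by convexity. Adding a constant to $t_j$ does not change $P_s$, so $\psi(0,t_{-j})=\psi(t_j^0,t_{-j})$. This proves part 1.

For part 2, the same arguments give DSIC and net-IR, because (6) is positive semidefinite at $s=\mathbf 1$. The total payment minus $C$ is $\sum_j(\mathrm{ch}_j(\mathbf 1;t)-\sum_iT_{ji})$. By (7) and (S3), its $j$th term is at most $\varepsilon'\mathrm{ch}_j(\mathbf 1;t)$ in absolute value. A $[0,1]$-valued variable has variance at most $1/4$, so (7) gives $\mathrm{ch}_j(\mathbf 1;t)\le1/(8\tau)$. ∎

For $D\subseteq[n]$, write $\Delta_DG(s)=\sum_{A\subseteq D}(-1)^{|A|}G(s-\mathbf 1_A)$.

**Lemma B.2.** *Let $\tau>1$, $\gamma=1/(\tau-1)$, $s\in\mathbb R^n$ and $|D|=b$. Then*

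$$|\Delta_DP_s(x)|\le b!\,\gamma^bP_s(x),\qquad|\Delta_D\Phi_s(x,y)|\le(b+1)!\,\gamma^b\Phi_s(x,y).$$

*Proof.* Let $y_1,y_2,\dots$ be independent draws from $P_s$. For a function $f$ of the first $m$ draws,

$$\partial_{s_j}\mathbb Ef=\frac1\tau\,\mathbb E\Big[f\sum_{a=1}^m\big(t_j(y_a)-t_j(y_{m+1})\big)\Big].$$

Each derivative therefore adds one draw and multiplies the integrand by a factor of size at most $m/\tau$.

Let $\ell\in\{1,2\}$, and let $G(s)$ be the probability that the first $\ell$ draws take prescribed values. Then

$$|\partial_DG|\le\ell(\ell+1)\cdots(\ell+b-1)\,\tau^{-b}G.$$

Now $\Delta_DG(s)=\int_{[0,1]^D}\partial_DG(s-u)\,du$, and $G(s-u)\le e^{\ell\|u\|_1/\tau}G(s)$. Hence

$$|\Delta_DG(s)|\le\ell(\ell+1)\cdots(\ell+b-1)\Big(\frac{e^{\ell/\tau}-1}\ell\Big)^bG(s).$$

The inequality $v/(e^v-1)\ge1-v/2$ gives $(e^{\ell/\tau}-1)/\ell\le\gamma$ for $\ell\le2$. ∎

**Proof of Theorem 4.5.** Summing (3) over $i$ gives

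$$\int G\,d\nu=G(\mathbf 1)-\mathbb E_K\Delta_KG(\mathbf 1).\tag{8}$$

So $\nu$ has mass one, and Lemma B.2 gives (S2) with $\varepsilon=k!\gamma^k\le1$.

Put $a_b=(b+1)!\gamma^b$. Since $(k+1)\gamma\le1$, we have $a_0\ge a_1\ge\dots\ge a_k$. At $s=\mathbf 1$, $\Delta_K(s_j\Phi_s)=\Delta_{K\setminus\{j\}}\Phi_s$. This gives (S3) with $\varepsilon'=a_{k-1}$.

Condition (S1) is trivial for $i=j$. Fix $i\ne j$ and $K\ni i$. Put $K'=K\setminus\{i,j\}$, $m=|K'|\le k-1$ and $s'=\mathbf 1-\mathbf 1_{\{i\}}$. The factor $s_j$ removes all terms with $j\in A$, so the contribution of $K$ is

$$\sum_{A\subseteq K'}\frac{(-1)^{|A|}}{|A|+1}\Phi_{s'-\mathbf 1_A}=\int_0^1\prod_{l\in K'}\big((1-u)\,\mathrm{Id}+u\Delta_{\{l\}}\big)\Phi_{s'}\,du=\frac1{m+1}\sum_{b=0}^m\binom mb^{-1}\sum_{\substack{D\subseteq K'\\|D|=b}}\Delta_D\Phi_{s'}.$$

The first equality uses $1/(|A|+1)=\int_0^1u^{|A|}du$, and the second is the beta integral. By Lemma B.2, the result is at least $\Phi_{s'}(1-\sum_{b=1}^{k-1}a_b)/(m+1)$. The sum is empty for $k=1$. For $k\ge2$,

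$$\sum_{b=1}^{k-1}a_b\le a_1+(k-2)a_2\le\frac2{k+1}+\frac{6(k-2)}{(k+1)^2}=\frac{8k-10}{(k+1)^2}<1.$$

This proves (S1). The scheme is symmetric in the groups, and Proposition 4.4 gives the remaining claims. ∎

## C Omitted Proofs in Section 4.3

We write $|\mu|$ for the variation of a measure and $\|\mu\|$ for its total variation.

**Lemma C.1 (One-variable interpolation).** *Let $0<\omega<\pi/2$, let $N\ge1$ be an integer, and let $Q$ be the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le N\pi/\omega$. There is a complex measure $\mu_\omega$ on $Q$ such that every $g$ holomorphic near $Q$ satisfies*

$$g(1)=\cos\omega\cdot g(0)+\int g\,d\mu_\omega,$$

*and*

$$\int e^{\omega|\operatorname{Im}\zeta|}\,d|\mu_\omega|(\zeta)\le(1+4/N)\sin\omega.$$

*Proof.* Put $h=N\pi/\omega>2$ and

$$H(\zeta)=\frac{\cos\omega}{\zeta(\zeta-1)\cos(\omega\zeta)}.$$

Its residues are $1$ at $\zeta=1$, $-\cos\omega$ at $\zeta=0$, and $-(-1)^m\beta_m$ at $\zeta_m=(m+\frac12)\pi/\omega$, where

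$$\beta_m=\frac{\cos\omega}{\omega\,\zeta_m(\zeta_m-1)}.$$

Each $\beta_m$ is positive because $|\zeta_m|>1$. The residue theorem gives the identity with

$$\mu_\omega=\sum_{m=-N}^{N-1}(-1)^m\beta_m\delta_{\zeta_m}+\frac{H(\zeta)\,d\zeta}{2\pi\mathrm i}\Big|_{\partial Q}.$$

On the vertical sides of $Q$, $|\cos(\omega\zeta)|=\cosh(\omega\operatorname{Im}\zeta)$. On the horizontal sides, $|\cos(\omega\zeta)|\ge\sinh(N\pi)$. So $|\cos(\omega\zeta)|\ge e^{\omega|\operatorname{Im}\zeta|}/3$ on $\partial Q$. The weighted mass of the boundary part is therefore at most

$$\frac{8h}{2\pi}\cdot\frac3{h(h-1)}\le\frac{24\,\omega}{\pi^2N}\le\frac{4\sin\omega}N.$$

Apply the identity to $g(\zeta)=\sin(\omega\zeta)$, which satisfies $|g|\le e^{\omega|\operatorname{Im}\zeta|}$, and let $N\to\infty$. This gives $\sum_{m\in\mathbb Z}\beta_m=\sin\omega$, which bounds the atomic part. ∎

**Lemma C.2.** *Fix $\Lambda\ge1$ and $\delta>0$. For all sufficiently large $\tau$, all integers $k\in[\tau/\Lambda,\Lambda\tau]$ and all $n\ge k+2$, there is a symmetric sink scheme with $\varepsilon,\varepsilon'\le e^{-I(k,\tau)+\delta\tau}$.*

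*Proof.* We have $I(k,\tau)\ge\tau I(1/\Lambda,1)$. We may assume $\delta<I(1/\Lambda,1)$, so that the claimed bound tends to zero. Fix $\eta\in(0,\frac12)$ with $(10+\Lambda)\eta\le\delta$, and set

$$N=\lceil8/\eta^2\rceil,\qquad h=N\pi/\eta,\qquad R=(1-\eta)\pi\tau,\qquad\kappa=\tau^{-2/3}.$$

We use Lemma C.1 with this $N$. Constants below may depend on $\Lambda$ and $\eta$ only.

**Step 1: Choosing frequencies.** For an integer $j\ge0$ and $r\in\mathbb R$, define

$$\varphi_j(r)=\max_{\eta\le\omega\le\pi/2-\eta}\{j\log\sin\omega-\omega r\},$$

and let $\omega_j(r)$ be a maximizer. For $j\ge1$, it is the projection of $\operatorname{arccot}(r/j)\in(0,\pi)$ onto the interval, so it is $(1/j)$-Lipschitz in $r$. We always have $\varphi_j(r-y)\le\varphi_j(r)+\omega_j(r-y)\,y$. Consequently, for $0\le y\le h$,

$$\varphi_j(r-y)\le\varphi_j(r)+\omega_j(r)\,y+\frac{h^2}{\max\{j,1\}}.\tag{9}$$

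For $j=0$, this holds because any two maximizers differ by less than $2\le h$.

**Step 2: Expanding one coordinate at a time.** Let $G$ be holomorphic on $\mathcal T$. We expand $G(\mathbf 1)$ in rounds $a=1,\dots,k+2$. In round $a$, each remaining point has the form $(\zeta_1,\dots,\zeta_{a-1},1,\dots,1)$, and we apply Lemma C.1 to coordinate $a$. The term with $s_a=0$ is assigned to a measure $\alpha_a$, and the integral against $\mu_\omega$ passes to the next round. The frequency is chosen as follows.

- In rounds $1$ and $2$, take $\omega=\kappa$.
- In round $a\ge3$, put $r=R-\sum_{b=3}^{a-1}|\operatorname{Im}\zeta_b|$. If $r\le0$, stop expanding this point. Otherwise take $\omega=\omega_{k+2-a}(r)$.

The explicit measures $\mu_\omega$ depend measurably on $\omega$, so the iterated integrals define finite measures. Let $\rho$ collect the stopped points and those left after the last round, and set $\alpha_a=0$ for $a>k+2$. Then

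$$G(\mathbf 1)=\sum_a\int G\,d\alpha_a+\int G\,d\rho,\tag{10}$$

where $\alpha_a$ is supported on $\{s_a=0\}$ and none of the measures depends on $G$.

We check that the lemma applies. Every point of every square used satisfies $\|\operatorname{Im}s\|_1\le2N\pi\tau^{2/3}+R+h$. Coordinates $1$ and $2$ are $O(\tau^{2/3})$, the next $k$ are $O(1)$, and the rest equal $1$. For large $\tau$ and a constant $M_0$, all these points lie in the compact set

$$\Omega=\{s:\ \|\operatorname{Im}s\|_1\le(1-\eta/2)\pi\tau,\ \ \|s-\mathbf 1\|_1\le M_0\tau\}\subset\mathcal T.$$

By Lemma B.1, there is a constant $M$ such that

$$|P_s(x)|\le MP^*(x)\qquad\text{for all }s\in\Omega.\tag{11}$$

In rounds $a\ge3$ we have $\|\mu_\omega\|\le(1+\eta^2/2)\cos\eta\le1$, and in the first two rounds $\|\mu_\kappa\|\le2\kappa\le1$. Hence

$$\alpha_1=\cos\kappa\cdot\delta_{(0,1,\dots,1)},\qquad\sum_{a\ge2}\|\alpha_a\|\le2\kappa+4k\kappa^2=O(\tau^{-1/3}).\tag{12}$$

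**Step 3: Bounding the remainder.** For $0\le j\le k$ and $r\le R$, set $W_j(r)=1$ if $j=0$ or $r\le0$. Otherwise set

$$W_j(r)=\int W_{j-1}(r-|\operatorname{Im}\zeta|)\,d|\mu_\omega|(\zeta),\qquad\omega=\omega_{j-1}(r).$$

This bounds the remainder produced by a unit mass with $j$ adaptive rounds to go and radius $r$. In particular $\|\rho\|\le W_k(R)$. Define

$$b_0=\eta R-k\log\cos\eta,\qquad b_j=b_{j-1}+\frac4N+\frac{h^2}{\max\{j-1,1\}}.$$

We claim that $W_j(r)\le\exp(b_j+\varphi_j(r))$.

If $r\le0$, then $\varphi_j(r)\ge k\log\cos\eta\ge-b_0$. If $j=0$ and $r>0$, then $\varphi_0(r)=-\eta r\ge-b_0$. In the remaining case, induction, (9) and Lemma C.1 give

$$W_j(r)\le\exp\Big(b_{j-1}+\varphi_{j-1}(r)+\frac{h^2}{\max\{j-1,1\}}\Big)\int e^{\omega|\operatorname{Im}\zeta|}\,d|\mu_\omega|\le\exp\big(b_j+\varphi_{j-1}(r)+\log\sin\omega\big).$$

Since $\omega$ attains $\varphi_{j-1}(r)$, we have $\varphi_{j-1}(r)+\log\sin\omega=j\log\sin\omega-\omega r\le\varphi_j(r)$. This proves the claim.

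Now $b_k\le\pi\eta\tau+\frac32k\eta^2+h^2(2+\log k)$, and (1) gives $\varphi_k(R)\le-I(k,\tau)+\pi^2\eta\tau/2$. For large $\tau$, it follows that

$$\|\rho\|\le\exp\big(-I(k,\tau)+(9+\Lambda)\eta\tau\big).\tag{13}$$

**Step 4: Symmetrizing.** Put $Z=\operatorname{Re}\sum_a\alpha_a(\mathcal T)$. Taking $G=1$ in (10) shows that $|Z-1|\le\|\rho\|\le\frac12$ for large $\tau$. Let $\varsigma$ be a uniformly random permutation of $[n]$, acting on $\mathbb C^n$ by moving coordinate $a$ to position $\varsigma(a)$. Define

$$\nu_i=Z^{-1}\,\mathbb E_\varsigma\big[\varsigma_\#\alpha_{\varsigma^{-1}(i)}\big],$$

where $\varsigma_\#$ denotes the push-forward. This family is symmetric, $\nu_i$ is supported on $\Omega\cap\{s_i=0\}$, and $\operatorname{Re}\nu(\mathcal T)=1$.

The set $\Omega$ is permutation invariant. Averaging (10) therefore shows, whenever $G(\mathbf 1)$ is real, that

$$\Big|\operatorname{Re}\int G\,d\nu-G(\mathbf 1)\Big|\le4\|\rho\|\sup_\Omega|G|.$$

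By (11), conditions (S2) and (S3) hold with $\varepsilon=4M\|\rho\|$ and $\varepsilon'=4(1+M_0\tau)M^2\|\rho\|$. By (13), both are at most $e^{-I(k,\tau)+\delta\tau}\le1$ for large $\tau$.

It remains to prove (S1) for $i\ne j$. The pair $(a,b)=(\varsigma^{-1}(i),\varsigma^{-1}(j))$ is uniform over ordered pairs of distinct indices. The event $a=1$ has probability $1/n$, and on it the integral equals

$$\cos\kappa\cdot\Phi_{\mathbf 1-\mathbf 1_{\{i\}}}(x,y)\ge e^{-2/\tau}\cos\kappa\cdot\Phi_{\mathbf 1}(x,y).$$

For $a\ge2$, we bound $|\Phi_s|$ by $M^2\Phi_{\mathbf 1}$. On $\Omega$, the average of $|s_b|$ over $b\ne a$ is at most $(n+M_0\tau)/(n-1)\le2+M_0\Lambda$. Therefore

$$Z\operatorname{Re}\int s_j\Phi_s(x,y)\,d\nu_i\ \ge\ \frac{\Phi_{\mathbf 1}(x,y)}n\Big(e^{-2/\tau}\cos\kappa-M^2(2+M_0\Lambda)\sum_{a\ge2}\|\alpha_a\|\Big).$$

By (12), the bracket tends to $1$, uniformly in $n$ and $k$. ∎

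**Proof of Theorem 4.6.** If the theorem failed, it would fail by a fixed factor in the exponent along a sequence with $\min\{n,\tau\}\to\infty$ on which $n/\tau$ converges in $[0,\infty]$. We rule out each possible limit.

- If $n/\tau\to0$, use Theorem 4.5 with $k=n$. Both errors are at most $(n/(\tau-1))^{n-1}$, and $I(n,\tau)\sim n\log(\tau/n)$.
- If $n/\tau$ has a finite positive limit, use Lemma C.2 with $k=n-2$ and arbitrarily small $\delta$. By continuity and homogeneity, $I(n-2,\tau)\sim I(n,\tau)=\Theta(\tau)$.
- If $n/\tau\to\infty$, use Lemma C.2 with $k=\lfloor\Lambda\tau\rfloor$, for arbitrarily large $\Lambda$ and small $\delta$. Then $I(k,\tau)/\tau\to I(\Lambda,1)$, which tends to $\pi^2/2$ as $\Lambda\to\infty$, while $I(n,\tau)\le\pi^2\tau/2$. ∎

**Proof of Theorem 4.1 and Corollary 4.7.** If $\tau\le n$, then $I\ge\pi\tau\arctan(1/\pi)$. If $\tau>n$, then $I\ge n\log(\pi\tau/n)$. Hence $\log\tau=o(I)$ as $\min\{n,\tau\}\to\infty$. If also $\log n=o(\tau)$, the same two bounds give $\log n=o(I)$.

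The upper bounds follow from Theorem 4.6 and the two parts of Proposition 4.4. The pointwise estimate is (S2), and anonymity follows from the symmetry of the scheme. The lower bounds follow from Theorem 4.2, with $\mathrm{Imb}=0$ for Theorem 4.1 and $\mathrm{Loss}=0$ for Corollary 4.7. ∎

## D Omitted Proofs in Section 4.4

**Proof of Proposition 4.8.** Since $1\le k\le\tau/11$, we have $k\le\tau-2$, so Theorem 4.5 applies. Repeat the following round until a response is accepted.

1. Draw a uniform $k$-subset $K$, and an integer $m\ge0$ with probability $\frac23\,3^{-m}$.
2. Draw $x_0,\dots,x_m$ independently from $P^*$.
3. For $\zeta\in\mathbb C^K$, put $g_\zeta(x)=\exp(-\sum_{j\in K}\zeta_jt_j(x)/\tau)$ and $H(\zeta)=g_\zeta(x_0)\prod_{a=1}^m(1-g_\zeta(x_a))$. Compute
$$Y=\tfrac32\,3^m\sum_{A\subseteq K}(-1)^{|A|}H(\mathbf 1_A).$$
4. Accept $x_0$ with probability $(1-Y)/2$.

*The acceptance probability is valid.* If all $|\zeta_j|\le3$, the exponent in $g_\zeta$ has modulus at most $3/11<\log(4/3)$. So $|g_\zeta|\le4/3$, $|1-g_\zeta|\le1/3$, and $|H|\le\frac43\,3^{-m}$. For an entire function $f$ of one variable,

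$$|f(1)-f(0)|=\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\frac{f(\zeta)\,d\zeta}{\zeta(\zeta-1)}\Big|\le\frac12\max_{|\zeta|=3}|f|.$$

Applying this in each coordinate gives $|Y|\le2^{1-k}\le1$.

*The output has the right law.* Summing the geometric series in $m$ gives

$$\mathbb E[Y\mid K,x_0]=\sum_{A\subseteq K}(-1)^{|A|}\frac{g_{\mathbf 1_A}(x_0)}{\mathbb E_{P^*}g_{\mathbf 1_A}}=\frac{\Delta_KP_{\mathbf 1}(x_0)}{P^*(x_0)}.$$

By (8), a round outputs $x$ with probability $\psi(t)(x)/2$. So the accepted response has law $\psi(t)$, and the expected number of rounds is two. A round uses $3/2$ samples in expectation, and Wald's identity gives three in total.

*Running time.* Expanding the product in $H$ yields

$$\sum_{A\subseteq K}(-1)^{|A|}H(\mathbf 1_A)=\sum_{D\subseteq[m]}(-1)^{|D|}\prod_{j\in K}\Big(1-e^{-(t_j(x_0)+\sum_{a\in D}t_j(x_a))/\tau}\Big).$$

This takes $O(k(m+1)2^m)$ operations, which has expectation $O(k)$.

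*Payments.* By (3) and (7), each $T_{ji}$ is a finite linear combination, with known coefficients, of quantities $\mathbb E[u\,(t_j(x)-t_j(y))^2]$. Here $u$ is uniform on $[0,1]$. Given $u$, the responses $x$ and $y$ are independent with law proportional to

$$P^*(x)\exp\Big(-\frac{\sum_{l\in A}t_l(x)+(1-u)t_j(x)}\tau\Big),\qquad|A|\le k,\ j\notin A.$$

The exponential factor lies in $[e^{-2/11},1]$, so rejection sampling from $P^*$ produces such draws. This gives an unbiased estimate of every transfer. Using the estimates in (2) leaves expected payments unchanged, which preserves DSIC and net-IR in expectation. Each estimate is paid by one group and received by another, so the payments sum to $C$ in every realization. ∎
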